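# Sharp Tail-Risk Limits for Regularized Ensemble Forecasting Centered at the Simple Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common safeguard in forecast combination is to give less weight to experts who are far from the consensus. The Regularized Ensemble Forecasting (REF) method of Su, Guo, and Zhang (2026) does so with the simple mean as the consensus. We determine how much protection against large errors this principle can provide when the $k$ forecasts are i.i.d. with variance at most $\sigma^2$. Consider all rules that start from the simple mean and reweight $r$ times, each time with weights that do not increase with distance from the latest combined forecast. For fixed $r$ and $e^{-ck}\le\delta\le1/4$, the smallest squared error about the common mean that such a rule can guarantee with probability $1-\delta$ is of order
$$
\sigma^2\max\left\{\frac{2\log(1/\delta)}{k},\ \frac{2^r}{(r+1)\,k^{r+1}\,\delta^{1/(r+1)}}\right\}.
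$$
This expression is asymptotically exact when $r\ge1$ and $\delta=k^{-\beta}$ with $0<\beta\ne r(r+1)$. REF uses one round. With equal prior weights and tuning based on $\sigma$ and $\delta$, one of its published specifications attains the optimal Gaussian constant for $\beta<2$. For $\beta>2$, none of its specifications attains the Gaussian rate, whatever the tuning parameter and the historical prior weights. Centering the same specification at the median removes the barrier.

## 1. Introduction

Organizations that pool forecasts care about large misses as well as average accuracy. One badly wrong sales forecast can cost more than many small errors. This is a main reason to limit the weight of extreme forecasts, as trimmed and Winsorized means do (Jose and Winkler 2008).

Su, Guo, and Zhang (2026) build this idea into an optimization framework. Their REF method penalizes weight placed on forecasts far from the crowd's center, and shrinks toward prior weights learned from history. For i.i.d. forecasts, a known center, and a sufficiently small tuning parameter, they bound its excess mean squared prediction error by $O(1/k)$. The simple mean has the same guarantee. In their implementation, the center is estimated by the simple mean. Once the center is unknown, the worst-case mean squared error cannot be improved, because the simple mean is minimax for normal forecasts. We therefore ask how far the guarantee can be improved in the tails.

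Two lines of earlier work bear on this question. The first concerns mean estimation under finite variance. At confidence $1-\delta$, the worst-case squared error of the simple mean is of order $\sigma^2/(k\delta)$. The best estimators achieve the *sub-Gaussian* order $\sigma^2\log(1/\delta)/k$, with optimal leading constant 2 (Catoni 2012, Devroye et al. 2016). Suitable rank-based trimming achieves this order (Lugosi and Mendelson 2021). Lee and Valiant (2022) attain the constant without knowing $\sigma$, using one down-weighting step around a median-of-means estimate. Their starting point is already robust, whereas the starting point of REF is not.

The second line concerns procedures that revise an initial estimate. It is classical that one outlier can mask another from a rejection rule based on the mean (see Hampel 1985). Jurečková (2012) finds that the tail behavior of Newton-type updates is mainly inherited from the initial estimator. Closest to our upper bound, Yuan and Liang (2020) start from the mean and repeatedly average the observations nearest the current estimate. This is a location version of the concentration step of Rousseeuw and Van Driessen (1999). They show that the error halves in each round until it reaches the noise level of one observation. To our knowledge, the best tail guarantee available after a given number of rounds has not been determined, even for one round.

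We make three contributions. First, for i.i.d. forecasts with bounded variance, we find that guarantee over all distance-based reweighting rules started from the mean. For each fixed number of rounds we obtain its order, and its asymptotic constant outside a logarithmic window. It follows from our bounds that about $\sqrt{\log(1/\delta)/\log k}$ rounds are necessary and sufficient for sub-Gaussian accuracy when $e^{-ck}\le\delta\le1/4$. Second, we show that historical information cannot remove the one-round barrier: a single forecast distribution defeats REF for every vector of prior weights. Third, we show that one published specification, tuned with knowledge of $\sigma$, is asymptotically optimal up to a logarithmic distance from that barrier.

## 2. Tail Risk of Consensus-Based Ensembles

This section defines a class of rules that contains REF with equal prior weights. It then states the limits of that class and illustrates the mechanism behind them.

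### 2.1. A Framework for Consensus-Based Weights

Let the forecasts $\mu_1,\dots,\mu_k$ be i.i.d. from a distribution $P$ with mean $\theta$. Let $\mathcal P$ be the class of distributions with variance at most $\sigma^2$. As in Su et al. (2026), the outcome $y$ is independent of the forecasts and has mean $\theta$ and variance $\sigma_y^2$. A combined forecast $\hat y$ then has conditional mean squared prediction error $(\hat y-\theta)^2+\sigma_y^2$. We measure the tail of its reducible part by
$$
Q_\delta(\hat y)=\inf\Big\{t^2:\ t\ge 0,\ \sup_{P\in\mathcal P}\Pr(|\hat y-\theta|>t)\le\delta\Big\}.
$$
Rules may depend on $k$, $\delta$ and $\sigma$. They may also use side information, such as past forecast errors, that is independent of the current forecasts and outcome and whose law is unchanged when $P$ is shifted.

Given a center $\tilde y$, write $X_i=|\mu_i-\tilde y|$. REF reports $\sum_i w_i\mu_i$, where $\boldsymbol w$ minimizes
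$$
f\Big(\sum_{i=1}^k w_i^2X_i^2\Big)+\lambda\Phi(\boldsymbol w)\quad\text{subject to}\quad \sum_{i=1}^k w_i=1,\quad w_i\ge0. \tag{1}
$$
Its six specifications pair $f(x)=x$, $\log x$, or a shifted logarithm with one of the penalties
$$
\Phi_{L^2}(\boldsymbol w)=\sum_i(w_i-s_i)^2,\qquad \Phi_{\rm Ent}(\boldsymbol w)=\sum_i s_i\log(1/w_i).
$$
Here $\boldsymbol s$ is a probability vector of prior weights. The implemented center is the simple mean $\bar\mu$.

**Definition 1.** An *$r$-round consensus pool* sets $\hat y_0=\bar\mu$, computes $\hat y_j=\sum_i w_i^{(j)}\mu_i$ for $j=1,\dots,r$, and reports $\hat y_r$. Each $\boldsymbol w^{(j)}$ is a probability vector satisfying
$$
|\mu_i-\hat y_{j-1}|<|\mu_{i'}-\hat y_{j-1}|\ \Longrightarrow\ w_i^{(j)}\ge w_{i'}^{(j)}. \tag{2}
$$
Subject to (2), the weights may be any measurable function of all available information. We write $Q_r^*$ for the infimum of $Q_\delta$ over these pools.

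An important example is the *trimming round*. It discards the $m$ forecasts farthest from the center, breaking ties by index, and averages the rest.

**Proposition 1.** *If $f$ is strictly increasing and $\Phi$ is invariant under permutations, every minimizer of (1) with $\tilde y=\hat y_{j-1}$ satisfies (2). So does every average of such minimizers. The trimming round is of this form.*

Appendix A.2 gives the proof. With equal prior weights, the one-round pools thus include all six specifications, their average, and every data-driven choice of $\lambda$. Section 3.1 treats unequal prior weights.

### 2.2. Theoretical Properties

Throughout, put
$$
L=\log(1/\delta),\qquad \Lambda_r=\frac{2^r}{(r+1)\,k^{r+1}\,\delta^{1/(r+1)}}.
$$
We first record a known benchmark (cf. Catoni 2012). Let $\kappa_\delta$ be the upper $\delta$-quantile of the standard normal law. The ratio $\kappa_\delta^2/L$ is bounded away from zero for $\delta\le1/4$ and tends to 2 as $\delta\to0$.

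**Proposition 2.** *For $\delta\le1/4$, every combination rule satisfies $Q_\delta\ge\sigma^2\kappa_\delta^2/k$.*

Our main result gives the additional cost of weighting by distance from the consensus.

**Theorem 1.** *There are universal constants $c,C>0$ such that, for all $r\ge0$ and $e^{-ck}\le\delta\le1/4$,*
$$
c\,\sigma^2\Big(\frac Lk+\Lambda_r\Big)\ \le\ Q_r^*\ \le\ C\sigma^2\Big(\frac Lk+C^r\Lambda_r\Big).
$$
*The upper bound is achieved by $r$ trimming rounds with $m=\lceil2L\rceil$, which require no knowledge of $\sigma$.*

For fixed $r$, this determines the order of $Q_r^*$ over the whole stated range. The next result gives the leading constants.

**Theorem 2.** *Fix $r\ge1$, and let $k\to\infty$ and $\delta\to0$ with $L=o(k)$.*

*(a) If $k^{r(r+1)}\delta/L^r\to\infty$, then $Q_r^*=(1+o(1))\,2\sigma^2L/k$.*

*(b) If $k^{r(r+1)}\delta L^{r+1}\to0$, then $Q_r^*=(1+o(1))\,\sigma^2\Lambda_r$.*

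Appendices A.3 and A.4 prove these theorems. Between the ranges in (a) and (b), we determine only the order. Table 1 lists the first cases.

**Table 1.** The cost of consensus weighting.

| Rounds $r$ | $\Lambda_r$ | Smallest $\delta$ allowing sub-Gaussian accuracy, up to logarithms |
|---|---|---|
| 0 (simple mean) | $k^{-1}\delta^{-1}$ | constant |
| 1 (as in REF) | $k^{-2}\delta^{-1/2}$ | $k^{-2}$ |
| 2 | $\tfrac43k^{-3}\delta^{-1/3}$ | $k^{-6}$ |
| 3 | $2k^{-4}\delta^{-1/4}$ | $k^{-12}$ |

Because Theorem 1 is explicit in $r$, it also determines how often a decision maker must recenter.

**Corollary 1.** *In the setting of Theorem 1, let $k>A\ge2C$, and let $r^*$ be the smallest $r$ with $Q_r^*\le A\sigma^2L/k$. Then*
$$
\sqrt{\frac{L}{\log k}}-2\ \le\ r^*\ \le\ \sqrt{\frac{L}{\log(k/(2C))}}+1.
$$

**Remark 1.** All our lower bounds use finite normal mixtures, which may depend on $k$, $\delta$ and $r$. These distributions satisfy Assumption 1 of Su et al. (2026), as Appendix A.1 verifies. The bounds therefore hold within that paper's own model.

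### 2.3. Illustrative Example: One Outlier Protects Another

Suppose eight experts report 100, one reports 110, and one reports 190. The simple mean is 110. A rule satisfying (2) may discard 190, but it must give 110 at least as much weight as any other forecast. Its output is therefore at least 101. The larger outlier has made the smaller one look like the consensus. The median is unaffected.

The same mechanism explains $\Lambda_1$. Take $\theta\approx0$ and $\sigma=1$. An outlier at $kt$ with weight $1/k$ causes an error $t$. It is closer to the mean than the ordinary forecasts once another outlier lies at about $k^2t/2$. If the two values share the variance budget equally, they appear among the $k$ forecasts with probabilities about $1/(2kt^2)$ and $2/(k^3t^2)$. Setting the product equal to $\delta$ gives $t^2=\Lambda_1$.

To defeat $r$ rounds, we use $r+1$ outliers with successive ratios about $k/2$. The upper bound shows that, in the regime of Theorem 2(b), no other configuration is asymptotically more damaging.

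## 3. Implications for the REF Specifications

We now return to the published specifications and consider the roles of the prior weights, the tuning parameter, and the center.

### 3.1. Arbitrary Prior Weights

Unequal prior weights can violate (2), so they might seem to offer a way around Theorem 1. Say that $\Phi$ *shrinks toward* $\boldsymbol s$ if, whenever $w_i<s_i$ and $w_j>s_j$, moving a sufficiently small amount of weight from $j$ to $i$ does not increase $\Phi$. Both $\Phi_{L^2}$ and $\Phi_{\rm Ent}$ have this property.

**Theorem 3.** *There is a universal $c_0>0$ with the following property. For every $k\ge3$ and $t\ge\sigma/\sqrt k$, there is one finite normal mixture $P\in\mathcal P$ under which*
$$
\Pr(\hat y-\theta>t)\ \ge\ \frac{c_0\,\sigma^4}{k^4t^4}
$$
*for every forecast $\hat y$ obtained from (1) with center $\bar\mu$, a strictly increasing $f$, any $\lambda\ge0$, and a penalty that shrinks toward $\boldsymbol s$. The vector $\boldsymbol s$ may be any random probability vector independent of the current forecasts. The choices of $f$, $\lambda$ and $\Phi$ may depend on all the data. The bound also holds for averages of such forecasts with a common $\boldsymbol s$.*

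Appendix A.5 contains the proof. Together with Proposition 2, the theorem shows that each of these forecasts has $Q_\delta$ at least a constant times $\sigma^2(L/k+\Lambda_1)$ for $\delta\le1/4$. The length of the track record used to build $\boldsymbol s$ plays no role.

### 3.2. Selection of $\lambda$ and of the Center

With equal prior weights, the Identity-$L^2$ objective is $\sum_iw_i^2(\lambda+X_i^2)-\lambda/k$. Its solution is
$$
w_i\ \propto\ \frac1{\lambda+(\mu_i-\tilde y)^2}. \tag{3}
$$
The theory of Su et al. (2026) takes $\lambda=O(k^{-2})$ for this specification. We obtain tail protection from a much larger value.

**Theorem 4.** *Let $0<\delta<1$ and $\ell=\log(4/\delta)$, and suppose $\alpha=\sqrt{2\ell/k}<1/4$. Let $\tilde y$ be a possibly data-dependent center such that, for some $0\le\gamma\le1$,*
$$
\sup_{P\in\mathcal P}\Pr(|\tilde y-\theta|>\sigma\gamma/\alpha)\le\delta/4.
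$$
*Then the forecast with weights (3) and $\lambda=3k\sigma^2/\ell$ satisfies*
$$
Q_\delta\le\frac{2\sigma^2\ell}{k}\Big(\frac{1+3\gamma}{1-4\alpha}\Big)^2 .
$$
*For the simple mean one may take $\gamma=\sqrt{8\ell/(k^2\delta)}$, provided this is at most 1. For a sample median one may take $\gamma=2\alpha$.*

The proof, in Appendix A.6, uses the exponential-moment method of Catoni (2012). Like the analysis of Lee and Valiant (2022), it rests on the insensitivity of a reweighting step to its center.

Let $\delta\to0$ with $L=o(k)$. By Proposition 2, this mean-centered REF is asymptotically optimal among all combination rules whenever $k^2\delta/L\to\infty$. By Theorem 3, no mean-centered specification attains even the optimal order when $k^2\delta L^2\to0$. With the median as center, the weights (3) are asymptotically optimal in both regimes. This last guarantee is already available from the estimators of Catoni and of Lee and Valiant. Its relevance here is that REF obtains it by changing its center.

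## 4. Conclusions

For i.i.d. forecasts with bounded variance, weighting by distance from the simple mean can reduce tail risk substantially, and we have determined by how much. One round replaces the simple mean's $1/(k\delta)$ by $\log(1/\delta)/k+1/(k^2\sqrt\delta)$, and no rule satisfying (2) does better in order. Shrinkage toward historical prior weights does not remove the second term. Recentering reduces it at the rate in Theorem 1, and a median center eliminates it.

These are worst-case statements and do not rank the methods on any particular data set. Two questions remain open: the leading constant between the regimes of Theorem 2, and the multi-round bound under arbitrary prior weights.

## A. Appendix

### A.1. Technical Conventions

By rescaling, we take $\sigma=1$. The rules in our upper bounds commute with shifts, so there we also take $\theta=0$.

The lower bounds use forecasts that are a finitely supported *location* plus independent centered normal noise. For such a law, the density $p$ of $|\mu_i-\theta|$ is smooth and positive on $[0,\infty)$. Its derivative is bounded, and its hazard rate is bounded away from zero. Its quantile function $q$ therefore satisfies
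$$
|q''(u)|=\frac{|p'(q(u))|}{p(q(u))^3}=O\big((1-u)^{-3}\big).
$$
These facts give the regularity conditions in Assumption 1 of Su et al. (2026).

### A.2. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Suppose $X_i<X_{i'}$ and $w_i<w_{i'}$. Exchanging the two weights leaves $\Phi$ unchanged and changes the argument of $f$ by
$$
(w_{i'}^2-w_i^2)(X_i^2-X_{i'}^2)<0.
$$
Hence $\boldsymbol w$ is not a minimizer. The inequalities in (2) are preserved by averaging.

For the trimming round, take $f(x)=x$ and $\lambda=1$. Let $\Phi$ be zero on vectors that are uniform over some $k-m$ experts, and infinite elsewhere. ∎

*Proof of Proposition 2.* Suppose $\Pr(|\hat y-\theta|>t)\le\delta$ throughout $\mathcal P$, and let $a>t$. The sign of $\hat y$ tests $N(a,1)$ against $N(-a,1)$ with both error probabilities at most $\delta$. Side information has the same law in both cases. By the Neyman–Pearson lemma, the two errors sum to at least $2\Pr(N(0,1)>a\sqrt k)$. Thus $a\sqrt k\ge\kappa_\delta$. Let $a\downarrow t$. ∎

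### A.3. Proofs of Theorem 1 and Corollary 1

Lemmas 1 and 2 give the lower bound, and Lemmas 3–5 give the upper bound.

**Lemma 1.** *Let $k\ge r+2$ and $M>0$. Put $\rho=k/2+1$, $\eta=M/(k+1)^2$, and $M_j=M\rho^{r-j}$ for $0\le j\le r$. Suppose one forecast lies within $\eta$ of each $M_j$, and all others lie within $\eta$ of zero. Then every $r$-round consensus pool satisfies $\hat y_j\ge M_j/k-\eta$ for $0\le j\le r$.*

*Proof.* Let $i$ be the expert near $M_j$. Let $W$ be the total weight that $\hat y_j$ places on forecasts at least as large as $\mu_i$. All forecasts are at least $-\eta$, so $\hat y_j\ge WM_j-\eta$. It suffices to show that $W\ge1/k$. This is clear for $j=0$.

Let $j\ge1$, assume the claim for $j-1$, and consider any $\mu_{i'}<\mu_i$. This forecast is near zero or near a smaller rung $M_{j'}$, so $\mu_{i'}\le M_j/\rho+\eta$. We have
$$
\frac{2\rho}k-1-\frac1\rho=\frac4{k(k+2)}>\frac{4\eta}{M_j}.
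$$
Consequently,
$$
\mu_i+\mu_{i'}\le M_j(1+1/\rho)+2\eta<2\rho M_j/k-2\eta\le2\hat y_{j-1}.
$$
Thus $\mu_i$ is strictly closer to $\hat y_{j-1}$ than $\mu_{i'}$ is, and (2) gives $w_{i'}^{(j)}\le w_i^{(j)}$. Summing over $i'$ yields $1-W\le(k-1)w_i^{(j)}\le(k-1)W$. ∎

**Lemma 2.** *Let $k\ge r+2$, and let $\tau>0$ satisfy $k\tau^2\ge4$. If*
$$
\Big(1-\frac1{k\tau^2}\Big)\left[\frac{(1-r/k)\Lambda_r}{(1+2/k)^r\,\tau^2}\right]^{r+1}>1, \tag{4}
$$
*then*
$$
Q_r^*\ge\tau^2\Big(1-\frac1{k+2}-\frac1{k\tau^2}\Big)^2.
$$

*Proof.* Use the notation of Lemma 1 with $M=k\tau$, and let $0<b<1$. Give location $M_j$ probability $p_j=b/((r+1)M_j^2)$, and give location zero the remaining probability. Add normal noise of variance at most $1-b$. The second moment is then at most 1. Moreover,
$$
\pi:=\sum_jp_j\le\frac1{M^2},\qquad 0\le\theta=\sum_jp_jM_j\le\frac1M.
$$

Consider the event that each $M_j$ is drawn exactly once and all other locations are zero. Its probability is at least
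$$
(k-r)^{r+1}(1-k\pi)\prod_jp_j\ \ge\ \Big(1-\frac1{k\tau^2}\Big)\left[\frac{b(k-r)}{(r+1)k^2\tau^2\rho^r}\right]^{r+1}.
$$
The last expression is $\delta b^{r+1}$ times the left side of (4).

Choose $b$ close to 1 and then the noise variance small. The configuration of Lemma 1 then has probability greater than $\delta$. On that configuration, every pool has
$$
\hat y_r-\theta\ge\tau-\frac{k\tau}{(k+1)^2}-\frac1{k\tau}\ge\tau\Big(1-\frac1{k+2}-\frac1{k\tau^2}\Big).\qquad∎
$$

For the upper bound, take $\theta=0$ and order the absolute forecasts as $z_1\ge\dots\ge z_k$. Define
$$
u_l=\frac{l\,z_l^2}{2ek},\qquad \Pi=\prod_{l=1}^k\max(1,u_l).
$$
The variable $\Pi$ controls outliers on all scales at once.

**Lemma 3.** *For every $h>1$, $\Pr(\Pi\ge h)\le1/h$.*

*Proof.* If $\Pi>1$, let $n$ be the last index with $u_n>1$. For $l\le n$, we have $(n/l)u_l\ge u_n>1$, and hence $\max(1,u_l)\le(n/l)u_l$. Therefore
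$$
\Pi\,\mathbf 1\{\Pi>1\}\le\sum_{n=1}^k\Big(\frac n{2ek}\Big)^n\prod_{l=1}^nz_l^2 .
$$
The product $\prod_{l\le n}z_l^2$ is at most the sum of $\prod_{i\in I}\mu_i^2$ over all sets $I$ of size $n$. Its expectation is thus at most $\binom kn\le(ek/n)^n$. So the right side has expectation at most $\sum_n2^{-n}\le1$, and Markov's inequality applies. ∎

Now let $m=\lceil2L\rceil<k$, $\varepsilon=m/k$ and $B=7/\sqrt\varepsilon$. Define
$$
S=\sum_i\mu_i\mathbf 1\{|\mu_i|\le B\},\qquad \mathcal E=\big\{z_m\le B,\ |S|\le11\sqrt{km}\big\}.
$$

**Lemma 4.** $\Pr(\mathcal E^c)\le3\delta^2$.

*Proof.* If $z_m>B$, then $u_l>e^2l/m$ for all $l\le m$. Hence $\Pi>e^{2m}m!/m^m\ge e^m$. By Lemma 3, this has probability at most $e^{-m}$.

Since the forecasts have mean zero, $|\mathbb ES|\le k/B\le\sqrt{km}$. The centered summands of $S$ are bounded by $2B$ and have total variance at most $k$. Bernstein's inequality gives
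$$
\Pr\big(|S-\mathbb ES|>10\sqrt{km}\big)\le2\exp\Big(-\frac{100km}{2k+280k/3}\Big)\le2e^{-m}.
$$
Finally, $e^{-m}\le\delta^2$. ∎

The next lemma is a converse to Lemma 1. It shows that trimming can fail on $\mathcal E$ only if the sample contains $r+1$ separate groups of outliers, each large enough to protect the next.

**Lemma 5.** *Let $\hat y_1,\dots,\hat y_r$ be produced by trimming rounds. Let $K,t>0$ satisfy*
$$
\xi:=\frac4{\sqrt K}+13\varepsilon+\frac{6\sqrt{K\varepsilon}}t\le\frac15.
$$
*On $\mathcal E\cap\{|\hat y_r|>t\}$, there are disjoint nonempty sets of ranks $D_0,\dots,D_r$, with sizes $n_j$ and maxima $Z_j=\max_{l\in D_j}z_l$, such that*
$$
n_rZ_r\ge(1-\xi)kt,\qquad n_jZ_j\ge(1-\xi)\frac k2Z_{j+1}\quad(0\le j<r). \tag{5}
$$
*Moreover, with $N=\sum_j(n_j-1)$ and $C_1=32e^3$,*
$$
\Pi\ge\frac{(K/e)^N}{\delta}\left[\frac{t^2}{C_1^{\,r+1}\Lambda_r}\right]^{r+1}. \tag{6}
$$

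*Proof.* Note that $K\ge400$. Put $K_j=Ke^{r-j}$ and
$$
G_j=\{l\le m:\ u_l>K_j,\ z_l\le2|\hat y_{j-1}|+B\},
$$
where the last condition is omitted for $j=0$.

*Step 1: one round.* On $\mathcal E$, at least $k-m$ forecasts lie in $[-B,B]$. Every forecast retained in round $j\ge1$ is therefore within $|\hat y_{j-1}|+B$ of the center. Its absolute value is at most $2|\hat y_{j-1}|+B$.

The retained forecasts in $[-B,B]$ have a sum of absolute value at most $|S|+mB\le18\sqrt{km}$. All other retained forecasts have ranks below $m$. Those among them with $u_l\le K_j$ contribute at most
$$
\sum_{l\le m}\sqrt{2eK_jk/l}\le5\sqrt{K_jkm},
$$
and the remaining ones have ranks in $G_j$. The same estimates apply for $j=0$, when nothing is discarded. Since $\sqrt{K_j}\ge20$,
$$
(k-m)|\hat y_j|\le6\sqrt{K_jkm}+\sum_{l\in G_j}z_l\qquad(0\le j\le r). \tag{7}
$$

*Step 2: the groups.* Taking $j=r$ in (7) gives $\sum_{l\in G_r}z_l\ge(1-\xi)kt>0$. Set $D_r=G_r$.

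Proceed downward. Suppose $G_{j+1}$ is nonempty and its largest value is $Z_{j+1}$. The definition of $G_{j+1}$ gives $Z_{j+1}>2\sqrt{K_{j+1}/\varepsilon}$. Therefore
$$
B\le\frac{4Z_{j+1}}{\sqrt K},\qquad 6\sqrt{K_jkm}=6k\sqrt{eK_{j+1}\varepsilon}\le5k\varepsilon Z_{j+1}.
$$
The definition also gives $|\hat y_j|\ge(Z_{j+1}-B)/2$. Substituting into (7),
$$
\sum_{l\in G_j}z_l\ge\frac k2Z_{j+1}\Big(1-\frac4{\sqrt K}-11\varepsilon\Big).
$$
The terms with $z_l\le Z_{j+1}$ sum to at most $mZ_{j+1}=2\varepsilon\,(k/2)Z_{j+1}$. Hence the values indexed by
$$
D_j=\{l\in G_j:z_l>Z_{j+1}\}
$$
sum to at least $(1-\xi)(k/2)Z_{j+1}>0$. In particular, $D_j$ is nonempty and contains the largest value in $G_j$. This continues the induction and proves (5). The sets are disjoint because the values in $D_j$ lie in $(Z_{j+1},Z_j]$ for $j<r$.

*Step 3: the cost of the groups.* The largest member of $D_j$ contributes a factor of at least $Z_j^2/(2ek)$ to $\Pi$. Each other member contributes at least $K_j$. By (5) and $1-\xi\ge1/2$,
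$$
Z_j\ge\frac{kt}{2}\Big(\frac k4\Big)^{r-j}\prod_{i=j}^rn_i^{-1}.
$$
Writing $a=2(r+1)$ and $b_j=r-j+1$, we obtain
$$
\Pi\ge(K/e)^N\left[\frac{k^{r+1}t^2}{8e\,4^r}\right]^{r+1}\prod_{j=0}^re^{b_j(n_j-1)}n_j^{-a}.
$$
Apply $\log x\le x-1$ at $x=b_jn_j/a$ and use $b_j\le a$. This gives $e^{b_j(n_j-1)}n_j^{-a}\ge(b_j/a)^a$. The last product is therefore at least
$$
\big((r+1)!/a^{r+1}\big)^a\ge(2e)^{-2(r+1)^2}.
$$
Finally, $8e\,4^r(2e)^{2(r+1)}\le C_1^{r+1}$, and $k^{r+1}\delta^{1/(r+1)}\ge1/\Lambda_r$ because $2^r\ge r+1$. This proves (6). ∎

*Proof of Theorem 1.* We take $c\le1/780$. The assumed range then gives $L>1$, $k>780$ and $\varepsilon\le3L/k\le1/260$.

For the upper bound, set $K=6400$ and
$$
t^2=3600K\varepsilon+4C_1^{r+1}\Lambda_r.
$$
Then $\xi\le1/20+1/20+1/10=1/5$. By (6), the event $\mathcal E\cap\{|\hat y_r|>t\}$ implies $\Pi\ge4/\delta$. Lemmas 3 and 4 give
$$
\Pr(|\hat y_r|>t)\le\delta/4+3\delta^2\le\delta.
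$$

For the lower bound, Proposition 2 supplies the term $L/k$. It also supplies $\Lambda_r$ if $k\Lambda_r\le40$. Otherwise $\delta^{-1/(r+1)}\ge(k/2)^r$, so
$$
r(r+1)\log(k/2)\le L\le k.
$$
This implies $r\le\sqrt k\le k/2$. Take $\tau^2=\Lambda_r/10$, so that $k\tau^2>4$. The left side of (4) is at least $(3/4)(5/e)^{r+1}>1$. Lemma 2 now gives $Q_r^*\ge\Lambda_r/40$. Decreasing $c$ if necessary completes the proof. ∎

*Proof of Corollary 1.* If $r(r+1)\log(k/(2C))\ge L$, then $C^r\Lambda_r\le1/k$, and so $Q_r^*\le2CL/k$. This proves the upper bound.

Conversely, suppose $Q_r^*\le AL/k$. Then $c\Lambda_r\le AL/k\le Ac$, so $\Lambda_r\le A<k$. It follows that $\delta^{-1/(r+1)}\le k^{r+2}$, and hence $L\le(r+2)^2\log k$. ∎

### A.4. Proof of Theorem 2

*Part (a).* The lower bound is Proposition 2. For the upper bound, run $r-1$ trimming rounds tuned to failure probability $\delta/4$. Then apply (3) as in Theorem 4, whose proof in Appendix A.6 does not use the present theorem. The result is an $r$-round consensus pool. By Theorem 1, its last center satisfies the condition of Theorem 4 with
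$$
\gamma^2=O\Big(\frac Lk\Big(\frac Lk+\Lambda_{r-1}\Big)\Big)=O\Big(\frac{L^2}{k^2}+\Big(\frac{L^r}{k^{r(r+1)}\delta}\Big)^{1/r}\Big)=o(1).
$$
Since $\alpha\to0$ and $\ell/L\to1$, the claim follows.

*Part (b).* The hypothesis says that $k\Lambda_r/L\to\infty$. Fix $\zeta\in(0,1)$. Condition (4) eventually holds with $\tau^2=(1-\zeta)\Lambda_r$. Lemma 2 then gives $Q_r^*\ge(1-\zeta-o(1))\Lambda_r$.

For the upper bound, use $r$ trimming rounds. Apply Lemma 5 with $t^2=(1+\zeta)\Lambda_r$ and $K=t/\sqrt\varepsilon$. Then $K\to\infty$ and $\xi=10/\sqrt K+13\varepsilon\to0$. All the estimates below are uniform over $\mathcal P$.

The event $\mathcal E^c$ has probability $o(\delta)$. A failure on $\mathcal E$ with $N\ge1$ has probability $O(\delta/K)=o(\delta)$, by (6) and Lemma 3.

If $N=0$, then (5) provides $r+1$ distinct experts whose absolute forecasts are at least
$$
T_j=(1-\xi)^{r+1}kt\,(k/2)^{r-j},\qquad j=0,\dots,r.
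$$
This has probability at most $\prod_j(kq_j)$, where $q_j=\Pr(|\mu_1|\ge T_j)$. The $T_j$ form a geometric sequence, so
$$
\sum_jT_j^2\,\mathbf 1\{|\mu_1|\ge T_j\}\le\frac{\mu_1^2}{1-4/k^2}.
$$
Thus $\sum_jq_jT_j^2\le1+o(1)$. By the arithmetic–geometric mean inequality,
$$
\prod_j(kq_j)\le\frac{1+o(1)}{(r+1)^{r+1}}\prod_j\frac k{T_j^2}=(1+o(1))\,\delta\Big(\frac{\Lambda_r}{t^2}\Big)^{r+1}.
$$
The total failure probability is at most $\delta\{(1+\zeta)^{-(r+1)}+o(1)\}$, which is eventually below $\delta$. Let $\zeta\downarrow0$. ∎

### A.5. Proof of Theorem 3

The derivatives of $\Phi_{L^2}$ and $\Phi_{\rm Ent}$ along a transfer from $j$ to $i$ are
$$
2(w_i-s_i)-2(w_j-s_j)\qquad\text{and}\qquad s_j/w_j-s_i/w_i.
$$
Both are negative when $w_i<s_i$ and $w_j>s_j$. So both penalties shrink toward $\boldsymbol s$.

**Lemma 6.** *Let $f$ be strictly increasing and let $\Phi$ shrink toward $\boldsymbol s$. If $kX_i^2<X_j^2$ for all $j\ne i$, then every minimizer of (1) has $w_i\ge s_i/2$.*

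*Proof.* We may assume $w_i<s_i$. Every $j$ with $w_j>s_j$ must satisfy $w_jX_j^2\le w_iX_i^2$. Otherwise a small transfer from $j$ to $i$ would strictly reduce the first term of (1) without increasing the second. Each such $j$ therefore has $w_j\le w_i/k$. Since $\boldsymbol w$ and $\boldsymbol s$ both sum to one,
$$
s_i-w_i\le\sum_j(w_j-s_j)_+\le w_i.\qquad∎
$$

*Proof of Theorem 3.* We place pairs of outliers on several scales, so that some scale suits any $\boldsymbol s$. Let $a=1/1200$ and $H=\lfloor\log_2(2k)\rfloor$. For $0\le h\le H$, put
$$
d_h=8kt\,2^{-h},\qquad p_h=\frac{a(7/8)^h}{k^2t^2},\qquad q_h=\frac{a(7/2)^h}{k^4t^2}.
$$
Use a mixture component at $d_h$ with probability $p_h$, and one at $(k-1)d_h$ with probability $q_h$. Give the remaining probability to zero.

The nonzero locations have total probability $\pi\le14a/(k^2t^2)$. Since $kt^2\ge1$, we have $k\pi<1/2$. The second moment of the location is at most
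$$
64a\sum_{h\ge0}\big\{(7/32)^h+(7/8)^h\big\}\le\tfrac12.
$$
By the Cauchy–Schwarz inequality, $\theta\le\sqrt{\pi/2}\le t/10$.

Choose $0<\eta\le t/2$ with $2\eta\sqrt k<d_H-2\eta$. Add normal noise of variance at most $1/2$, small enough that all $k$ noises lie in $[-\eta,\eta]$ with probability at least $1/2$. This defines $P\in\mathcal P$ without reference to $\boldsymbol s$.

Condition on $\boldsymbol s$, and let $I_h=\{i:s_i\ge2^h/(2k)\}$. The experts outside $I_0$ have total prior weight at most $1/2$. Grouping the others by dyadic size gives
$$
\tfrac12\le\sum_{h=0}^H|I_h|\,2^h/k.
$$
Since $\sum_{h\ge0}(2/3)^h=3$, some $h\le H$ has $|I_h|\ge k3^{-h}/6$. Fix this $h$.

Consider the event that one expert $i\in I_h$ draws the component at $d_h$, one other expert draws the component at $(k-1)d_h$, the rest draw zero, and all noises lie in $[-\eta,\eta]$. Its probability is at least
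$$
\frac12|I_h|(k-1)p_hq_h(1-k\pi)\ \ge\ \frac{k(k-1)a^2(49/48)^h}{24k^6t^4}\ \ge\ \frac{a^2}{36k^4t^4}.
$$
On this event, $\bar\mu$ is within $\eta$ of $d_h$. Hence $X_i\le2\eta$, while $X_j\ge d_h-2\eta$ for all $j\ne i$ because $k\ge3$. Lemma 6 gives $w_i\ge s_i/2$, and therefore
$$
\hat y-\theta\ge s_id_h/2-\eta-\theta\ge2t-t/2-t/10>t.
$$
This holds simultaneously for all permitted $f$, $\lambda$ and $\Phi$. It therefore holds for data-dependent choices and for averages. Take $c_0=a^2/36$. ∎

### A.6. Proof of Theorem 4

Take $\theta=0$, and put $x_i=\alpha\mu_i$ and $v=\alpha\tilde y$. Since $\lambda=6/\alpha^2$, the weights (3) give
$$
\alpha\hat y=\frac{\sum_ix_i\,g_v(x_i)}{\sum_ig_v(x_i)},\qquad g_v(x)=\frac{6+v^2}{6+(x-v)^2}.
$$
Define $\psi(x)=6x/(6+x^2)$ and $h(x)=x^2/(6+x^2)$.

*Step 1: concentration at the true center.* The function $\log(1+x+x^2/2)-\psi(x)$ vanishes at zero and has derivative
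$$
\frac{2x^3(x^2+4x+18)}{(2+2x+x^2)(6+x^2)^2},
$$
which has the sign of $x$. As $\psi$ is odd, it follows that $e^{\pm\psi(x)}\le1\pm x+x^2/2$. Also, $e^{h(x)}\le1+2h(x)\le1+x^2/3$.

Each of $\sum_i\psi(x_i)$, $-\sum_i\psi(x_i)$ and $\sum_ih(x_i)$ thus has exponential moment at most $e^{k\alpha^2/2}=e^\ell$. By Markov's inequality and the assumption on the center, with probability at least $1-\delta$,
$$
\Big|\sum_i\psi(x_i)\Big|\le2\ell,\qquad\sum_ih(x_i)\le2\ell,\qquad|v|\le1. \tag{8}
$$

*Step 2: moving the center.* Direct expansion gives
$$
xg_v(x)-\psi(x)=h(x)\,\frac{v(xv+12)}{6+(x-v)^2}.
$$
For $|v|\le1$, we have $|xv+12|\le|x-v|+13\le3\{6+(x-v)^2\}$. The right side is therefore at most $3|v|h(x)$ in absolute value. Under (8),
$$
\Big|\sum_ix_ig_v(x_i)\Big|\le2\ell(1+3|v|)=k\alpha^2(1+3|v|).
$$
For $|v|\le1$, we also have $6+(x-v)^2\ge(6+x^2)/2$. Hence
$$
1-g_v(x)=\frac{x(x-2v)}{6+(x-v)^2}\le2h(x)+2\sqrt{h(x)}.
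$$
By (8) and the Cauchy–Schwarz inequality,
$$
\sum_ig_v(x_i)\ge k-4\ell-2\sqrt{2k\ell}\ge k(1-4\alpha).
$$
On the event used in Step 1, we in fact have $|v|\le\gamma$. Thus $|\hat y|\le\alpha(1+3\gamma)/(1-4\alpha)$ with probability at least $1-\delta$, as claimed.

*Step 3: the two centers.* Chebyshev's inequality gives $\Pr(|\bar\mu|>2/\sqrt{k\delta})\le\delta/4$. This yields $\gamma=\sqrt{8\ell/(k^2\delta)}$ for the simple mean.

If a median lies outside $[-2,2]$, then at least half of the forecasts do, and each does so with probability at most $1/4$. By Hoeffding's inequality, this event has probability at most $e^{-k/8}$. Since $\alpha<1/4$ implies $\ell<k/32$, we have $e^{-k/8}\le e^{-\ell}=\delta/4$. This yields $\gamma=2\alpha$. ∎
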